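\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem*{prob}{Problem}
\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\Set}{\textsc{Set}}
\newcommand{\Kick}{\textsc{Kick}}
\newcommand{\Sample}{\textsc{Sample}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}

\title{Dynamic Sampling from a Discrete Probability Distribution\\
when Every Event Changes All Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dynamic sampling structures make a step of kinetic Monte Carlo take constant
time, provided that each event changes only a few rates. With long-range
interactions each event changes all $N$ rates, and the best known simulation
methods take time linear in $N$ per event. We remove the locality assumption.

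We consider Arrhenius rates on a $d$-dimensional lattice, where an event
changes the logarithm of a rate at distance $u$ by a known amount of order
$u^{-\alpha}$ that varies smoothly with $u$. For $\alpha\ge d$, we sample the
next event and its waiting time exactly, and update all rates, in constant
expected amortized time. No bound on the ratio between the largest and the
smallest rate is needed. The case $\alpha=d$ includes hopping of charges with
the full Coulomb interaction.

We also determine how the cost grows for slower decay. For $d-1<\alpha<d$ it is
$O(\log\log N)$, and we prove an $\Omega(\log\log N)$ lower bound in the
cell-probe model. For $\alpha=d-1$ it is polylogarithmic. For $\alpha<d-1$ it is
$N^{(d-1-\alpha)/d}$ up to logarithms, and this exponent is optimal under the
Orthogonal Vectors hypothesis. Without smoothness, the threshold for polynomial
cost moves from $d-1$ to $d$.
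\end{abstract}

\section{Introduction}

\paragraph*{The problem.}
A kinetic Monte Carlo simulation keeps $N$ possible events, each with a rate.
In every step it picks an event with probability proportional to its rate,
advances the clock, and updates the rates. D'Ambrosio, Bodlaender and
Barkema~\cite{DBB} studied data structures for this task, motivated by
epitaxial growth. Like earlier and later
work~\cite{HMM,MVN,Slepoy,Hafner}, their structures pay separately for each
rate that changes. They are therefore fast only if events are local.

Electrostatic and elastic interactions are not local. When one particle moves,
every rate in the system changes. On the other hand, we know in advance
\emph{how} the rates change. The authors of~\cite{DBB} close by asking what can
be gained from assumptions on the updates, in place of assumptions on the
rates. We show that such knowledge can make an update of all $N$ rates as cheap
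as an update of one.

\paragraph*{An illustrative example.}
Consider ions that hop between the sites of a cubic lattice, as in a battery
electrode. A hop that changes the electrostatic energy by $\Delta E$ has rate
$a\,e^{-\gamma\Delta E}$. The constant $\gamma$ is proportional to the inverse
temperature. The prefactor $a$ describes the local barrier, and is zero if the
hop is blocked. Each hop creates a dipole, and each possible hop probes the
field with another dipole. Hence one hop changes the logarithm of a rate at
distance $u$ by an amount of order $u^{-3}$. The sum of these changes over the
lattice diverges with $N$, and truncating the interaction changes the
results~\cite{Saunders}.

Saunders et al.~\cite{Saunders} adapted the fast multipole method to this
setting and reduced the cost of an event to linear. In 2026, Ebrahimi Viand et
al.~\cite{Viand} gave an exact and efficient $O(N)$ update for precisely these
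rates. We know of no exact method with a proven sublinear cost per event.
Approximate methods freeze the rates for a while~\cite{Ehlert,McVinish}.
Methods that keep upper bounds on the rates and correct by rejection exist for
reaction networks~\cite{Thanh} and for strained films~\cite{Schulze}, but they
come with no such bound for long-range interactions.

Much more is known about a different task, which is to accept or reject
\emph{one proposed move}. The energy change of a move can be computed in
$O(\log N)$ time for a fixed accuracy~\cite{Hoft,Gao}. It can also be bounded
adaptively~\cite{Muller}, or avoided through Poisson
vetoes~\cite{Fukui,Kapfer,Michel}. These methods do not say which move to
propose. With uniform proposals, the number of attempts per executed event is
the largest admissible rate divided by the mean rate~\cite[Theorem~2]{DBB}.
This ratio is huge in the cold, almost frozen systems for which kinetic Monte
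Carlo is used. Our task is to find the few fast events among $N$ rates that all
keep changing.

\paragraph*{Our main contributions.}
Let the lattice have side $L$ and $N=L^d$ sites. Suppose that an event changes
the logarithm of a rate at distance $u$ by $O(u^{-\alpha})$. We call the
interaction \emph{smooth} if this change has gradient $O(u^{-\alpha-1})$.
Table~\ref{tab} lists our results. All the samplers are exact, for both the
event and the waiting time, and the bounds hold for every sequence of
operations and for arbitrary prefactors.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\hline
interaction & exponent & time per operation & lower bound\\
\hline
smooth & $\alpha\ge d$ & $O(1)$ & \\
 & $d-1<\alpha<d$ & $O(\log\log N)$ & $\Omega(\log\log N)$ probes\\
 & $\alpha=d-1$ & $O(\log^7N)$ & $\Omega(\log\log N)$ probes\\
 & $\alpha<d-1$ & $O(L^{d-1-\alpha}\log^7N)$ & $L^{d-1-\alpha-o(1)}$, conditional\\
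\hline
general & $\alpha>d$ & $O(1)$ & \\
 & $\alpha=d$ & $O(\log^6N)$ & \\
 & $\alpha<d$ & $O(L^{d-\alpha}\log^6N)$ & $L^{d-\alpha-o(1)}$, conditional\\
\hline
\end{tabular}
\caption{Expected amortized cost. The upper bounds
(Corollary~\ref{cor:rates} and Theorem~\ref{thm:const}) count arithmetic
operations on reals. The lower bounds (Theorems~\ref{thm:probe}
and~\ref{thm:ov}) are for machines with words of $O(\log N)$ bits.}
\label{tab}
\end{table}

In particular, the cost of an event in the example drops from $O(N)$ to $O(1)$
(Corollary~\ref{cor:coulomb}). The constant bound uses lookup tables. A simpler
structure, with no tables of its own, takes $O(\log^*N)$ time, with a constant
that is only linear in the strength of the interaction.

The main idea is to never compute the rates. We split the interaction into
parts that are constant on larger and larger cells, so that each part rescales
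whole subtrees of a sampler. Each part is applied late, in batches, under a
schedule that keeps the total error below a constant. The events that have not
yet been applied are stored, and a constant expected number of them, chosen at
random, is enough to remove the error exactly.

Several ingredients are borrowed. The boxes are those of the fast multipole
method~\cite{GR}. The splitting into coarse kernels is in the spirit of
multilevel summation~\cite{Brandt}, and the batching in that of buffer
trees~\cite{Arge}. The Poisson veto is the device
of~\cite{Fukui,Kapfer,Michel}, which we apply to the backlog of events instead
of to the particles. Lookup tables for small samplers appear
in~\cite{HMM,MVN}. The cell-probe bound uses the epochs of Fredman and
Saks~\cite{FS}.

\paragraph*{Organization of this paper.}
Section~\ref{sec:problem} states the problem. Section~\ref{sec:ds} develops the
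basic structures, and Section~\ref{sec:multi} combines them and returns to the
example. Section~\ref{sec:lower} proves the lower bounds, and
Section~\ref{sec:concl} concludes.

\section{Problem Statement and Assumptions}\label{sec:problem}

The sites form the torus $\Lambda=\Z_L^d$, where $d$ is fixed, $L$ is a power
of two and $N=L^d$. We write $|u|$ for the distance from $u$ to $0$ in the
maximum norm of the torus, and $\log$ for the logarithm to base two. Each site
$x$ carries one event, with rate
\begin{equation}
 r(x)=a(x)\,e^{\varphi(x)} .
\end{equation}
We call $a(x)\ge0$ the \emph{prefactor} and $\varphi(x)$ the \emph{field}.
Initially both are zero. The total rate is $R=\sum_x r(x)$.

We are given the table of a \emph{kernel} $G:\Lambda\to\R$. It has
\emph{exponent} $\alpha>0$ and \emph{strength} $A\ge1$ if
\begin{equation}\label{eq:decay}
 |G(u)|\le A(1+|u|)^{-\alpha}\qquad\text{for all }u .
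\end{equation}
It is \emph{smooth} if, in addition,
\begin{equation}\label{eq:smooth}
 |G(u)-G(u')|\le A(1+|u|)^{-\alpha-1}
 \qquad\text{for all lattice neighbors }u,u' .
\end{equation}

\begin{prob}
Support the following operations.
\begin{itemize}
\item $\Set(x,a)$: replace $a(x)$ by $a\ge0$. This also inserts or deletes an
event.
\item $\Kick(z,c)$, with $c=\pm1$: add $c\,G(x-z)$ to $\varphi(x)$, for every
$x\in\Lambda$.
\item $\Sample$: return a site $x$ with probability $r(x)/R$, and an
independent exponential waiting time $\tau$ of rate $R$; or report that $R=0$.
\end{itemize}
\end{prob}

Operations may depend on earlier samples. We assume nothing about their
locations, or about the range of the rates. Several kinds of events and kicks
are treated in Section~\ref{sec:example}.

Our upper bounds use the customary model for this subject~\cite{MVN}. Arithmetic
on reals, $\exp$, $\ln$, rounding to an integer, and drawing a uniform real
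take unit time. A machine word can hold $N$ and the binary exponent of any
weight that occurs, so exponents can be hashed. Update times are expected and
amortized, and sampling times are expected. All the structures use
$N\log^{O(1)}N$ space and preprocessing time. Hidden constants depend on $d$
and $\alpha$ only, unless we say that $A$ is fixed.

\section{Data Structures}\label{sec:ds}

\paragraph*{Ordinary samplers.}
We use one published result as a building block. Matias, Vitter and
Ni~\cite{MVN} maintain $n$ non-negative real weights, in linear space, so that
changing one weight and drawing an index with probability proportional to its
weight both take constant expected time. We call such a structure an
\emph{ordinary sampler}, and we keep the sum of its weights next to it.

\subsection{Acceptance-Rejection in continuous time}

We will never know $R$. The following standard thinning argument~\cite{Lewis}
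shows that an upper bound suffices.

\begin{lemma}\label{lem:thin}
Suppose that we know a number $U\ge R>0$, and have a randomized \emph{trial} of
expected cost $T\ge1$ that outputs each $x$ with probability $r(x)/U$ and
otherwise fails. Then \Sample{} can be performed in expected time $O(TU/R)$.
\end{lemma}

\begin{proof}
Repeat the trial until it outputs a site. For each attempt, add to $\tau$ an
independent exponential variable of rate $U$. The attempts form a Poisson
process of rate $U$, so those that output $x$ form independent Poisson
processes of rates $r(x)$. The first successful attempt thus has the required
law. The expected number of attempts is $U/R$.
\end{proof}

In our structures $U=O(R)$, so $U=0$ signals that $R=0$. Trials use fresh
randomness and do not change the structure. Hence samples are exact even when
the operations are chosen adaptively.

\subsection{The Lazy Field}

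Let $\Gamma=\Z_{2^m}^d$ be a torus. A \emph{box of level} $k$, for
$0\le k\le m$, is an aligned dyadic cube of side $2^k$. Two boxes of the same
level are \emph{close} if they coincide or touch, possibly at a corner. A box
is close to at most $3^d$ boxes, and close boxes have close parents. The
\emph{level of a pair} $(x,z)$ is the least $k$ for which the level-$k$ boxes of
$x$ and $z$ are close. Two boxes \emph{interact} if they are not close but
their parents are. Thus the pairs of level $k\ge1$ are those that come from
interacting boxes of level $k-1$, and they satisfy $|x-z|>2^{k-1}$.

Let $H$ be a real matrix indexed by $\Gamma\times\Gamma$. Let $H_k$ agree with
$H$ on the pairs of level $k$ and vanish elsewhere. Given known bounds $h_k$ on
the absolute values of the entries of $H_k$, put
\begin{equation}
 \|H\|=\sum_{k=0}^m (k+1)^5\,2^{kd}\,h_k .
\end{equation}
We call $H$ \emph{fast} if an entry can be evaluated in constant time, and the
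submatrix between any two interacting boxes of level $k$ can be multiplied by a
vector in time $O((k+1)2^{kd})$. A submatrix whose entries depend only on $x-z$
can be multiplied in this time with the fast Fourier transform.

The Lazy Field receives kicks $(z,c)\in\Gamma\times\{\pm1\}$, and keeps an
explicit approximation $\psi$ of
\[
 f(x)=\sum_{\text{kicks }(z,c)}c\,H(x,z).
\]
It has two parameters, a tolerance $0<\delta\le1$ and a positive number
$Q\ge\|H\|/\delta$. Put
\[
 b_k=\frac{(k+1)^3\,2^{kd}}{3^d\,Q},
\]
and let $\theta_k$ be the largest power of two that is at most $\max\{1,b_k\}$.
Then $\theta_k$ divides $\theta_{k+1}$, and
\begin{equation}\label{eq:theta}
 b_k/2\le\theta_k\le b_k+1 .
\end{equation}

Every box has a \emph{buffer}. It consists of a list of kicks located in the
box, and of their \emph{histogram} $\mu$, the array that gives the sum of their
signs at each site of the box. A new kick enters the buffer of its level-$0$
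box. When a buffer of level $k$ contains $\theta_k$ kicks, we \emph{flush} it:
\begin{enumerate}
\item We add $H_k\mu$ to $\psi$.
\item If $k<m$, we add $\mu$ to the histogram of the parent. We pass the whole
list to the parent as one \emph{bundle}, by a single pointer.
\item We empty the buffer, and flush the parent if it has become full.
\end{enumerate}
By divisibility, no buffer overshoots its capacity. A list of level $k\ge1$ is a
dynamic array of bundles of exactly $\theta_{k-1}$ kicks each. Its $p$-th kick
can therefore be found in $O(k+1)$ time, by descending through the bundles.

\begin{thm}[Lazy Field]\label{thm:lazy}
Let $H$ be fast. Then the Lazy Field has the following properties.
\begin{itemize}
\item[(a)] Between operations, $|f(x)-\psi(x)|\le\delta$ for all $x$.
\item[(b)] Any $T$ kicks take $O((1+Q)T)$ time. They cause $O(QT)$ changes to
entries of $\psi$, each of size at most $\|H\|+\delta$.
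\item[(c)] Given $x$, we can toss a coin with success probability exactly
$\exp(f(x)-\psi(x)-\delta)$ in constant expected time.
\end{itemize}
The space is $(1+1/Q)\,|\Gamma|\,(m+1)^{O(1)}$.
\end{thm}

\begin{proof}
(a) A kick $(z,c)$ in a buffer of level $i$ has contributed $cH_k(\cdot,z)$ to
$\psi$ for all $k<i$, and for no $k\ge i$. A kick that has left the top buffer
has contributed everything. Moreover, $H_k(x,z)=0$ unless the level-$k$ boxes of
$x$ and $z$ are close.

Fix $x$. A \emph{$k$-slot} is a position $p\in\{1,\dots,\theta_i-1\}$ in the
buffer of a box of level $i\le k$, where this box lies in a level-$k$ box close
to that of $x$. The \emph{value} of the slot is $v=cH_k(x,z)$ if it holds the
kick $(z,c)$, and $v=0$ if it is empty. So $|v|\le h_k$, and
\begin{equation}\label{eq:slots}
 f(x)-\psi(x)=\sum_{k}\ \sum_{k\text{-slots}}v .
\end{equation}
The number $s_k$ of $k$-slots does not depend on $x$. By~\eqref{eq:theta},
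\[
 s_k\le3^d\sum_{i\le k}2^{(k-i)d}\,b_i\le\frac{(k+1)^4\,2^{kd}}{Q}.
\]
Hence
\begin{equation}\label{eq:budget}
 \Delta:=\sum_k s_kh_k\le\sum_k(k+1)s_kh_k\le\frac{\|H\|}{Q}\le\delta ,
\end{equation}
and (a) follows from~\eqref{eq:slots}.

(b) For $k\ge1$, the product $H_k\mu$ is a sum of $O(1)$ products between
interacting boxes of level $k-1$. For $k=0$ it involves at most $3^d$ entries.
A flush of level $k$ thus takes $O((k+1)2^{kd})$ amortized time and changes at
most $3^d2^{kd}$ entries. Each kick takes part in at most one flush per level,
so there are at most $T/\theta_k\le2T/b_k$ flushes of level $k$. Their total
cost is
\[
 O\Bigl(\sum_k (k+1)2^{kd}\,\frac{T}{b_k}\Bigr)
 =O\Bigl(QT\sum_k\frac1{(k+1)^2}\Bigr)=O(QT),
\]
and the same bound holds for the number of changes. One flush changes an entry
by at most $\theta_kh_k\le(s_k+1)h_k\le\delta+\|H\|$.

(c) Draw a Poisson number of \emph{inspections}, with mean $2\Delta$. Each
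inspection picks $k$ with probability $s_kh_k/\Delta$ and then a uniform
$k$-slot. It reads the value $v$, and issues a veto with probability
$(h_k-v)/(2h_k)$. The number of vetoes from a given $k$-slot is Poisson with
mean $h_k-v$, independently over the slots. By~\eqref{eq:slots}, the
probability of no veto is $\exp(f(x)-\psi(x)-\Delta)$. The coin succeeds if
there is no veto and an independent coin of probability $e^{\Delta-\delta}$
succeeds.

An inspection that picks $k$ takes $O(k+1)$ time. Indeed, we find $k$, and then
the level $i$ of the slot, by scanning precomputed probabilities upward from
$0$. We pick the box and the position with $O(1)$ random integers, and descend
through the bundles. By~\eqref{eq:budget}, the expected total time is
$O(1+\sum_k(k+1)s_kh_k)=O(1)$.

Finally, the histograms take $(m+1)|\Gamma|$ cells. At most
$(m+1)^4|\Gamma|/Q$ kicks are stored, each inside at most $m+1$ nested lists.
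Lists that leave the top buffer are freed, at a cost charged to their creation.
\end{proof}

Note that a kick is not handled individually at each level. That alone would
cost $\log N$ per kick.

\section{Multilevel Methods}\label{sec:multi}

A single Lazy Field is efficient if $G$ is absolutely summable with a little
room to spare. The Coulomb kernel is not. However, the effect of a distant kick
is almost constant over a large cell, and a constant shift of the field does
not change the relative rates inside that cell. We now exploit this.

\subsection{Splitting the kernel}

Choose powers of two $1=\ell_0<\ell_1<\dots<\ell_t=L$. The boxes of side
$\ell_j$ are the \emph{cells of tier} $j$. They form a torus
$\Gamma_j=\Z_{L/\ell_j}^d$. Let $x^j=\ell_j\lfloor x/\ell_j\rfloor$ be the corner
of the tier-$j$ cell of $x$. Put $F_0(x,z)=G(x-z)$, and for $1\le j\le t$ put
\[
 F_j(x,z)=\begin{cases}
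 0&\text{if the tier-$j$ cells of $x$ and $z$ are close,}\\
 G(x^j-z^j)&\text{otherwise.}
 \end{cases}
\]
Since $F_t=0$,
\begin{equation}\label{eq:split}
 G(x-z)=\sum_{j=0}^{t-1}H^{(j)}(x,z),\qquad H^{(j)}=F_j-F_{j+1}.
\end{equation}
The entry $H^{(j)}(x,z)$ depends only on the tier-$j$ cells of $x$ and $z$. We
regard $H^{(j)}$ as a matrix on $\Gamma_j$.

\begin{lemma}\label{lem:split}
Suppose that $G$ is smooth, or that $t=1$. Then $H^{(j)}$ is fast, and we can
take
\begin{equation}\label{eq:hk}
 h_k=O\bigl(A\rho^{-\alpha}\min\{1,\ell_{j+1}/\rho\}\bigr),
 \qquad \rho=2^k\ell_j .
\end{equation}
Consequently, with $\rho$ ranging over the powers of two in $[\ell_j,L]$,
\begin{equation}\label{eq:norm}
 \|H^{(j)}\|=O\Bigl(A\,\ell_j^{-d}\sum_\rho\rho^{d-\alpha}
 \min\{1,\ell_{j+1}/\rho\}\log^5(2\rho)\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
Pairs of level $0$ in $\Gamma_j$ have $F_{j+1}=0$. They also have $F_j=0$ if
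$j\ge1$, and $|F_0|\le A$. This gives~\eqref{eq:hk} for $k=0$.

A pair of level $k\ge1$ lies in two interacting boxes $B,B'$ of side $\rho/2$,
measured in sites of $\Lambda$. All points of $B$ are at distance more than
$\rho/2$ from all points of $B'$, and $F_j(x,z)=G(x^j-z^j)$ on $B\times B'$.

If $\rho\le\ell_{j+1}$, then the tier-$(j+1)$ cells of $x$ and $z$ are close, so
$F_{j+1}=0$ on $B\times B'$. The bound follows from~\eqref{eq:decay}, and the
submatrix is a convolution. For $t=1$ this is the only case.

If $\rho>\ell_{j+1}$, then $B$ and $B'$ are unions of tier-$(j+1)$ cells, and no
cell of $B$ is close to a cell of $B'$. Hence
\[
 H^{(j)}(x,z)=G(x^j-z^j)-G(x^{j+1}-z^{j+1}).
\]
We can move $x^j$ to $x^{j+1}$ inside $B$, and $z^j$ to $z^{j+1}$ inside $B'$, in
at most $2d\ell_{j+1}$ unit steps in total. By~\eqref{eq:smooth}, the entry is at
most $2d\ell_{j+1}A(\rho/2)^{-\alpha-1}$ in absolute value. The first term is a
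convolution. To apply the second, we sum the vector over the tier-$(j+1)$
cells, convolve, and copy each result to the subcells.

Equation~\eqref{eq:norm} follows from $2^{kd}=\rho^d/\ell_j^d$ and
$k+1\le\log(2\rho)$.
\end{proof}

\subsection{Tree of Cells}

For each $j<t$ we keep a Lazy Field for $H^{(j)}$, with parameters
\[
 \delta_j=\frac1{4(j+1)^2},\qquad Q_j=\frac{\|H^{(j)}\|}{\delta_j}+\delta_j .
\]
Let $f_j$ be its exact field and $\psi_j$ the stored approximation. We also
view both as functions on $\Lambda$ that are constant on tier-$j$ cells. Every
kick is passed to all $t$ Lazy Fields, so $\varphi=\sum_jf_j$
by~\eqref{eq:split}. The total tolerance is $\delta=\sum_j\delta_j<1/2$.

The cells form a tree of depth $t$ with root $\Lambda$. With $\psi_t=0$, we give
each site $x$, and each cell $C$ of tier $j\ge1$, the weight
\[
 W(x)=a(x)e^{\psi_0(x)},\qquad
 W(C)=e^{\psi_j(C)}\sum_{C'\text{ child of }C}W(C').
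\]
Each cell of tier $j\ge1$ has an ordinary sampler for the weights of its
children. When a prefactor or an entry of some $\psi_j$ changes, we update the
weights on the path from its cell to the root. Nothing below that cell is
touched.

A trial descends from the root to a site $x$, using the ordinary samplers. It
then tosses the coin of Theorem~\ref{thm:lazy}(c) in each of the $t$ Lazy
Fields, and outputs $x$ if all the coins succeed.

\begin{thm}[Tree of Cells]\label{thm:tree}
Suppose that $G$ is smooth, or that $t=1$. Let
$Q=1+\sum_{j<t}(j+1)^2\|H^{(j)}\|$. Then in the Tree of Cells:
\begin{itemize}
\item[(a)] \Sample{} is exact and takes $O(t)$ time;
\item[(b)] \Set{} takes $O(t)$ time, and \Kick{} takes $O(tQ)$ time.
\end{itemize}
\end{thm}

\begin{proof}
(a) The probabilities along the path telescope, so the descent reaches $x$ with
probability $a(x)\exp(\sum_j\psi_j(x))/W(\Lambda)$. All the coins then succeed
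with probability $\exp(\varphi(x)-\sum_j\psi_j(x)-\delta)$. The trial therefore
outputs $x$ with probability $r(x)/U$, where $U=e^\delta W(\Lambda)$. By
Theorem~\ref{thm:lazy}(a), $R\le U\le e^{2\delta}R\le eR$. A trial costs $O(t)$,
and Lemma~\ref{lem:thin} applies.

(b) Updating a path costs $O(t)$. We have $\sum_jQ_j=O(Q)$. By
Theorem~\ref{thm:lazy}(b), a kick costs $O(t+Q)$ in the Lazy Fields and causes
$O(Q)$ path updates, both amortized.
\end{proof}

It remains to choose the tiers.

\begin{corollary}\label{cor:rates}
The time per operation can be made
\begin{itemize}
\item[(a)] $O(A)$ for $\alpha>d$, and $O(AL^{d-\alpha}\log^6N)$ for $\alpha\le d$,
for every kernel;
\item[(b)] $O(A\log^*N)$ for smooth kernels with $\alpha=d$;
\item[(c)] $O(A\log\log N)$ for smooth kernels with $d-1<\alpha<d$;
\item[(d)] $O(AL^{d-1-\alpha}\log^7N)$ for smooth kernels with $\alpha\le d-1$.
\end{itemize}
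\end{corollary}

\begin{proof}
We use~\eqref{eq:norm} and Theorem~\ref{thm:tree}. Each sequence of sides is
capped at $L$, and we note that $\ell_j\ge2^j$.

(a) Take $t=1$. The sum in~\eqref{eq:norm} is $O(1)$ if $\alpha>d$, and
$O(L^{d-\alpha}\log^6N)$ otherwise.

(b) Splitting the sum at $\rho=\ell_{j+1}$ gives
\begin{equation}\label{eq:critical}
 \|H^{(j)}\|=O\bigl(A\,\ell_j^{-d}\log^6(2\ell_{j+1})\bigr).
\end{equation}
Take $\log\ell_{j+1}=\max\{1+\log\ell_j,\lfloor\ell_j^{1/12}\rfloor\}$. Then
$t=O(\log^*N)$ and $\|H^{(j)}\|=O(A\ell_j^{-1/2})$, so $Q=O(A)$.

(c) Apart from the logarithms, the terms of the sum grow geometrically up to
$\rho=\ell_{j+1}$, and decrease geometrically afterwards. The sum is thus
$O(\ell_{j+1}^{d-\alpha}\log^5(2\ell_{j+1}))$. Let $\ell_{j+1}$ be the smallest
power of two greater than $\ell_j^{1+\alpha/d}$. Then $t=O(\log\log N)$. Since
$(1+\alpha/d)(d-\alpha)=d-\alpha^2/d$, we get
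$\|H^{(j)}\|=O(A\ell_j^{-\alpha^2/d}\log^5(2\ell_j))$, so $Q=O(A)$.

(d) Here $d\ge2$. Take $\ell_j=2^j$, so that $t=O(\log N)$. Bounding the minimum
by $2\ell_j/\rho$ gives $\|H^{(j)}\|=O(A\ell_j^{1-d}L^{d-1-\alpha}\log^6N)$.
Hence $Q=O(AL^{d-1-\alpha}\log^6N)$.
\end{proof}

The ordinary samplers may be replaced by the Complete Binary Trees
of~\cite{DBB}. Their depths along a path add up to $O(\log N)$. Cases (b) and
(c) then take $O(A\log N)$ time, with no hashing and no lookup tables.

\subsection{Small blocks}

To remove the factor $\log^*N$ for $\alpha=d$, we keep three tiers and handle the
shortest distances by table lookup. The rates inside a block can still differ
by arbitrary factors, so we need the following lemma.

\begin{lemma}\label{lem:block}
Let $V=(\log\log N)^{O(1)}$, and let $\mathcal F$ be a family of $V^{O(1)}$
vectors in $\R^V$ with entries $O(1)$. Consider a vector $y=p+q$, with
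$p\in(\R\cup\{-\infty\})^V$ and $q\in\R^V$. An update assigns a new value to one
coordinate of $p$, or adds a member of $\mathcal F$ to $q$. With $O(V)$ space
and constant time per update, we can maintain a number
\[
 Y\le(e+1)\sum_xe^{y(x)}
\]
so that, if $Y>0$, a constant-time trial outputs each $x$ with probability
$e^{y(x)}/Y$. The structure uses a table that depends only on $\mathcal F$ and
is built in $N^{o(1)}$ time.
\end{lemma}

\begin{proof}
Write $q=q_0+v_\omega$. Here $\omega$ is a word that lists the latest additions,
encoded as an integer, and $v_\omega$ is their sum. When $\omega$ reaches length
$V$, we add $v_\omega$ to $q_0$, empty $\omega$, and rebuild in $O(V)$ time. Put
$\beta=p+q_0$, so that $y=\beta+v_\omega$. Between rebuilds, an update changes at
most one coordinate of $\beta$. Choose a positive integer $D=O(V)$ with
$D\ge\ln V+\|v_\omega\|_\infty$ for all $\omega$.

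We maintain $S=\sum_xe^{\beta(x)}$. A coordinate with finite $\beta(x)$ lies in
\emph{window} $\lfloor\beta(x)/D\rfloor$. The \emph{code} of window $i$ is an
integer with $V$ digits in base $D+1$. Its digit $x$ is
$\lfloor\beta(x)\rfloor-iD+1$ if $x$ lies in window $i$, and $0$ otherwise. We
keep the non-zero codes in a hash table indexed by $i$. A change to $\beta(x)$
changes at most two digits.

If $S=0$, put $Y=0$. Otherwise let $g=\lfloor(\ln S)/D\rfloor$. No coordinate
lies in a window above $g$, and some coordinate has $\beta(x)\ge gD-\ln V$.
Hence
\begin{equation}\label{eq:top}
 \sum_xe^{y(x)}\ge e^{(g-1)D}.
\end{equation}
Put $\hat\beta(x)=\lfloor\beta(x)\rfloor+1$ if $x$ lies in window $g$, $g-1$ or
$g-2$, and $\hat\beta(x)=(g-2)D$ otherwise. Then $\hat\beta\ge\beta$. Define
$Y=\sum_x\exp(\hat\beta(x)+v_\omega(x))$. The coordinates in the three windows
contribute at most $e\sum_xe^{y(x)}$. The others contribute at most
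$V\exp((g-2)D+\|v_\omega\|_\infty)\le e^{(g-1)D}$. With~\eqref{eq:top}, this
proves the bound on $Y$.

The vector $\hat\beta-gD+v_\omega$ is determined by $\omega$ and the three codes.
There are $2^{O(V\log V)}=N^{o(1)}$ possible combinations. For each, we tabulate
$e^{-gD}Y$ and an alias table~\cite{Walker} for the weights
$\exp(\hat\beta(x)-gD+v_\omega(x))$. A trial draws $x$ from this alias table and
outputs it with probability $\exp(\beta(x)-\hat\beta(x))$.
\end{proof}

\subsection{Constant time}

\begin{thm}[Constant time]\label{thm:const}
For smooth kernels with $\alpha\ge d$ and fixed strength $A$, the operations
\Set, \Kick{} and exact \Sample{} can all be performed in $O(1)$ time.
\end{thm}

\begin{proof}
By Corollary~\ref{cor:rates}(a) we may take $\alpha=d$, and we may assume that
$N$ is large. Let $\ell_1$ and $\ell_2$ be the smallest powers of two that are at
least $(\log\log N)^6$ and $(\log N)^6$, respectively, and let $\ell_3=L$.
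By~\eqref{eq:critical}, $\|H^{(1)}\|$ and $\|H^{(2)}\|$ are $O(1)$.

A \emph{block} is a box of side $b=\ell_1^2<\ell_2$. It has $V=b^d$ sites. Write
$H^{(0)}=H^{\rm near}+H^{\rm far}$, where $H^{\rm near}$ keeps the pairs whose
blocks are close, that is, the pairs of level at most $\log b$. The matrix
$H^{\rm far}$ is fast, and by~\eqref{eq:hk},
\[
 \|H^{\rm far}\|=O\Bigl(\sum_{\rho>b}\frac{\ell_1}{\rho}\log^5(2\rho)\Bigr)
 =O\Bigl(\frac{\log^5(2b)}{\ell_1}\Bigr)=O(1).
\]
We keep Lazy Fields for $H^{\rm far}$, $H^{(1)}$ and $H^{(2)}$, each with tolerance
$1/6$ and a constant parameter $Q$. Let $\psi_0,\psi_1,\psi_2$ be their stored
values, and let $\varphi^{\rm near}$ be the exact field of $H^{\rm near}$.

In every block we apply Lemma~\ref{lem:block} with
\[
 p=\ln a+\psi_0,\qquad q=\lceil\psi_1\rceil+\varphi^{\rm near}.
\]
The family $\mathcal F$ contains the indicator vectors of the tier-$1$ cells in
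the block, the restrictions to the block of the columns $H^{\rm near}(\cdot,z)$
for $z$ in a close block, and the negatives of all these. It is the same for
all blocks, because $H^{\rm near}$ is invariant under translation by multiples
of $b$.

Each tier-$2$ cell $C$ has an ordinary sampler for the numbers $Y$ of its
blocks. The root has an ordinary sampler for the weights $e^{\psi_2(C)}\sum Y$,
where the sum is over the blocks of $C$. Let $W$ be the total weight at the
root.

A \Set{} is one block update. A \Kick{} adds one column to each of at most
$3^d$ blocks. By Theorem~\ref{thm:lazy}(b), it also causes $O(1)$ amortized
changes to $\psi_0,\psi_1,\psi_2$, each of size $O(1)$. A change to $\psi_0$ is one
assignment to $p$. A change to $\psi_1$ is $O(1)$ additions of an indicator
vector or its negative. Each block update, and each change to $\psi_2$, affects
at most two ordinary samplers. So updates take constant time.

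A trial picks a tier-$2$ cell, picks a block in it, and runs the trial of that
block. If this yields a site $x$, it tosses the three coins of the Lazy Fields
and one more coin of probability $\exp(\psi_1(x)-\lceil\psi_1(x)\rceil)$. It
outputs $x$ if all four succeed. This happens with probability
\[
 \frac{e^{\psi_2(x)+y(x)}}{W}\cdot e^{\psi_1(x)-\lceil\psi_1(x)\rceil}\cdot
 e^{\varphi(x)-\varphi^{\rm near}(x)-\psi_0(x)-\psi_1(x)-\psi_2(x)-1/2}
 =\frac{r(x)}{e^{1/2}W}.
\]
By Theorem~\ref{thm:lazy}(a), $e^{\psi_2(x)+y(x)}\le e^{3/2}r(x)$. Therefore
$W\le(e+1)e^{3/2}R$, and Lemma~\ref{lem:thin} completes the proof.
\end{proof}

\subsection{Back to the example}\label{sec:example}

Three simple extensions are needed. First, for a constant number $s$ of kinds
of kicks, let $G$ take values in $\R^s$, let $c$ be a signed coordinate vector,
and read $cG$ as an inner product. Histograms become vector-valued, and the
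proofs are otherwise unchanged. Second, for a constant number of kinds of
events, keep one structure per kind, sample from each, and take the event with
the smallest waiting time. Third, a non-zero initial field $\varphi_0$ is handled
by multiplying every prefactor at $x$ by $e^{\varphi_0(x)}$.

Consider a lattice gas with at most one particle per site, and with fixed
finite sets of charges $q$ and hop vectors $w$. Its long-range energy is
$E=\frac12\sum_{x,y}q_xq_yK(x-y)$, where $K$ is even and $K(0)=0$. A hop has rate
$a\,e^{-\gamma\Delta E}$, with $\gamma$ fixed. The prefactor $a\ge0$ is computable
in constant time from the position, the kind of hop and the occupation of a
bounded neighborhood. It may include disorder, an applied field and
short-range interactions.

\begin{corollary}\label{cor:coulomb}
Suppose that the second differences of $K$ are $O((1+|u|)^{-d})$ and its third
differences are $O((1+|u|)^{-d-1})$. After $N\log^{O(1)}N$ preprocessing, the
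lattice gas can be simulated exactly, from any initial configuration, in $O(1)$
expected amortized time per executed hop. This holds in particular for the
periodic Coulomb interaction in three dimensions.
\end{corollary}

\begin{proof}
Let $\Phi(x)=\sum_yK(x-y)q_y$. A hop of charge $q$ from $x$ to $x+w$ has
\[
 \Delta E=q\bigl(\Phi(x+w)-\Phi(x)\bigr)-q^2K(w).
\]
We absorb the last term in the prefactor. Events of kind $(q,w)$ then have the
field $\varphi(x)=-\gamma q(\Phi(x+w)-\Phi(x))$, whose initial value is one
convolution. A hop of charge $q'$ from $z$ to $z+w'$ adds $G(x-z)$ to this field,
where
\[
 G(u)=-\gamma qq'\bigl[K(u+w-w')-K(u+w)-K(u-w')+K(u)\bigr].
\]
This is a sum of boundedly many second differences of $K$. So $G$ is smooth,
with exponent $d$ and constant strength. A hop thus costs one \Kick{} per kind
of event and $O(1)$ calls to \Set, and Theorem~\ref{thm:const} applies.

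For $u\ne0$, the periodic (Ewald) Coulomb potential is
$K(u)=\|u\|_2^{-1}+L^{-1}\kappa(u/L)$, where $\kappa$ is a fixed smooth function on
$(-1,1)^3$. Its differences of order $k$ are $O((1+|u|)^{-1-k})$, as required.
\end{proof}

The same hypothesis holds for the logarithmic potential in the plane. It also
holds for adatoms on a surface with a $1/u$ or $1/u^3$ interaction. If charges
are injected and removed at given rates in three dimensions, the hopping rates
receive kicks that are first differences of $K$. These have exponent $d-1$, and
Corollary~\ref{cor:rates}(d) gives polylogarithmic time. Oscillating
interactions on a surface, of the form $\cos(ku)/u^2$, are not smooth in our
sense. They take polylogarithmic time by Corollary~\ref{cor:rates}(a).

\section{Lower Bounds}\label{sec:lower}

We now show that the cost changes at $\alpha=d$ and at $\alpha=d-1$ for every data
structure. Both proofs use repeated kicks at one site. They concern the Problem
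of Section~\ref{sec:problem}, and not any particular lattice gas.

\subsection{Constant time ends at the exponent of Coulomb hopping}

In the cell-probe model, memory consists of cells whose addresses and contents
have $O(\log N)$ bits. All information kept between operations is in memory.
Only reading or writing a cell, called a \emph{probe}, has a cost. Computation
and randomness are free.

\begin{thm}[Cell-probe bound]\label{thm:probe}
Let $d-1<\alpha<d$ and $G(u)=(1+|u|)^{-\alpha}$. For every randomized data
structure there is a sequence of $4N^2$ operations, with prefactors in
$\{0,1\}$, that needs an expected $\Omega(\log\log N)$ probes per operation.
\end{thm}

This kernel is smooth, with constant strength. It is also smooth with any
smaller exponent, so the bound extends to the classes with $\alpha\le d-1$.

\begin{proof}
\emph{The operations.} Let $\rho_1$ be the smallest power of two that is at
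least $\log^4N$. Put $\rho_{i+1}=\rho_i^{\,k}$ with $k=\lceil(d+1)/(d-\alpha)\rceil$,
and let $m$ be maximal with $\rho_{m+1}\le L$. Then $m=\Theta(\log\log N)$. Put
\[
 n_i=(L/\rho_i)^d,\qquad J_i=\lceil\rho_i^\alpha\rceil,\qquad
 \lambda_i=2mn_iJ_i .
\]
We have $\lambda_i\le4mN\rho_i^{\alpha-d}$, and therefore
\begin{equation}\label{eq:lag}
 \lambda_{i+1}\le4mN\rho_i^{-d-1}\le\frac{4m\,n_i}{\log^4N}.
\end{equation}
For large $N$, this gives $N^2/2>\lambda_1>\dots>\lambda_{m+1}\ge1$.

There are $m$ \emph{streams} of kicks. Stream $i$ is a sequence of
\emph{phases}. A phase visits the corners $z_1,\dots,z_{n_i}$ of the boxes of
side $\rho_i$. At $z_b$ it draws a fresh uniform sign $\sigma_b$ and performs
$\Kick(z_b,\sigma_b)$ exactly $J_i$ times.

The sequence has $N^2$ rounds. Each round performs the next kick of one stream,
with the streams taking turns. It then draws a uniform site $x$ and performs
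the \emph{query at $x$}, which is $\Set(x,1)$ followed by \Sample. It ends with
$\Set(x,0)$. The query returns a waiting time $\tau$ for which
$\tau e^{\varphi(x)}$ is a standard exponential variable. Hence
\begin{equation}\label{eq:noise}
 \Pr\bigl[\,|\ln\tau+\varphi(x)|>5\,\bigr]<0.007 .
\end{equation}
We may assume that the expected total number of probes is at most $4N^2\log N$.

\emph{Epochs.} Let $s$ be a uniform round in the second half, and consider the
memory just before its query. The \emph{age} of a cell is $s$ minus the round
in which it was last written. Let $p_i$ be the probability that the query
probes a cell whose age at that moment lies in $(\lambda_{i+1},\lambda_i]$. These
intervals are disjoint. It therefore suffices to show that $p_i$ is at least a
positive constant for each $i\le m$. Fix $i$, and write $\rho=\rho_i$ and $n=n_i$.

The rounds $s-\lambda_i,\dots,s-1$ contain a complete phase of stream $i$. Let
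$\sigma\in\{\pm1\}^n$ be the signs of the first such phase. Let $X$ consist of
$s$, the signs of all other phases, and the memory at the start of round
$s-\lambda_i$. Given $X$, the vector $\sigma$ is uniform.

Let $Z$ list the addresses and contents of the cells of age at most
$\lambda_{i+1}$. By averaging over $s$, the expected number of such cells is
$O(\lambda_{i+1}\log N)$. By~\eqref{eq:lag}, the entropy of $Z$ is
$O(\lambda_{i+1}\log^2N)=o(n)$.

Given $X$ and $Z$, we can simulate a query on the old memory overwritten by $Z$.
The simulation agrees with the real query, unless the latter probes a cell with
age in $(\lambda_{i+1},\lambda_i]$.

\emph{Reading one sign.} Let $\eta\le1/16$ be a constant power of two. Take
sites $x,x'$ with
\begin{equation}\label{eq:probes}
 |x-z_b|\le\eta\rho,\qquad 3\eta\rho\le|x'-z_b|\le4\eta\rho .
\end{equation}
For large $N$, the number $\eta\rho$ is a positive integer, and
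\[
 G(x-z_b)-G(x'-z_b)\ge(2^{-\alpha}-3^{-\alpha})(\eta\rho)^{-\alpha}.
\]
There are $O(j^{d-1})$ corners $z$ at distance $j\rho$ from $z_b$, for $j\ge1$. The
distances from such a corner to $x$ and $x'$ are at least $j\rho/2$, and differ
by at most $5\eta\rho$. Hence
\[
 \sum_{z\ne z_b}|G(x-z)-G(x'-z)|
 =O\Bigl(\eta\rho^{-\alpha}\sum_{j\ge1}j^{d-2-\alpha}\Bigr)=O(\eta\rho^{-\alpha}),
\]
because $\alpha>d-1$. Since $J_i\ge\rho^\alpha$, we can fix $\eta$ so small that the
contribution of our phase to $\varphi(x)-\varphi(x')$ always has sign $\sigma_b$ and
absolute value at least $11$. The contribution of all other kicks is determined
by $X$.

To guess $\sigma_b$ from $(X,Z)$, draw $x$ and $x'$ uniformly subject
to~\eqref{eq:probes}. Simulate the query at each of them, both times from the
same memory, obtaining $\tau$ and $\tau'$. Subtract the contribution of the other
kicks from $\ln\tau'-\ln\tau$, and return the sign of the result.

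Each of the two regions in~\eqref{eq:probes} has at least $(\eta\rho)^d$ sites,
and the regions for different $b$ are disjoint. For uniform $b$, each of $x$ and
$x'$ thus equals any given site with probability at most $\eta^{-d}/N$. So each
simulation differs from the real query with probability at most $\eta^{-d}p_i$.
By~\eqref{eq:noise} and a union bound, the guess is wrong with probability at
most $0.014+2\eta^{-d}p_i$, on average over $b$.

If $p_i\le\eta^d/10$, this is less than $1/4$. By Fano's inequality and concavity,
the entropy of $\sigma$ given $(X,Z)$ is then at most $0.82n$. Given $X$ alone it
is $n$, so $Z$ has entropy at least $0.18n$. This is a contradiction. Hence
$p_i>\eta^d/10$ for all $i\le m$, and the query makes $\Omega(m)$ probes in
expectation. Averaging over the random choices gives a fixed hard sequence.
\end{proof}

\subsection{Polynomial cost for slower decay}

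The Orthogonal Vectors problem asks whether two sets of $M$ vectors in
$\{0,1\}^D$, with $D=\lceil\log^2M\rceil$, contain an orthogonal pair, one vector
from each set. The \emph{Orthogonal Vectors hypothesis} states that no
bounded-error algorithm on a word RAM solves it in time $O(M^{2-\varepsilon})$,
for any $\varepsilon>0$. It follows from the randomized Strong Exponential Time
Hypothesis~\cite{Williams}.

\begin{thm}[Conditional bound]\label{thm:ov}
Let $\beta=\alpha+1$ for the class of smooth kernels with exponent $\alpha$ and
strength $1$, and let $\beta=\alpha$ for the class of all such kernels. Assume the
Orthogonal Vectors hypothesis, and let $0<\varepsilon<d-\beta$. Then no word RAM
structure for the class has polynomial preprocessing time and expected
amortized time $O(L^{d-\beta-\varepsilon})$ per operation.
\end{thm}

\begin{proof}
Suppose that such a structure exists, with preprocessing time $O(N^C)$, $C\ge1$.
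Let $P,P'$ be an instance of Orthogonal Vectors. Choose $L$ so that
$N=\Theta(M^\eta)$, where $\eta=1/(2C)$. Let $D'$ be the power of two in $[D,2D)$,
and let $e_1$ be the first coordinate vector. Cut $\Lambda$ into $N/D'$ segments
of $D'$ consecutive sites in direction $e_1$. Split $P$ into $O(MD/N)$ groups of
at most $N/D'$ vectors.

For one group, give each vector $p=(p_0,\dots,p_{D-1})$ its own segment, with
first site $x_p$. Put $B=\lceil L^\beta\rceil$ and
\[
 G(x_p+ie_1)=-p_i/B\qquad(0\le i<D),
\]
with $G=0$ elsewhere. All values of $G$, and all differences of two values, are
at most $L^{-\beta}$ in absolute value. Since $1+|u|\le L$, the kernel belongs to
the class. Build the structure, and call $\Set(x_p,1)$ for each $p$ in the group.

Let $J=\lceil\ln(100N)\rceil$. For each $q\in P'$ in turn, call $\Kick(-ie_1,+1)$
exactly $BJ$ times for every $i$ with $q_i=1$. Now $r(x_p)=e^{-J\langle p,q\rangle}$.
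Call \Sample, test whether the returned vector is orthogonal to $q$, and undo
the kicks. If the group contains a vector orthogonal to $q$, we find one with
probability at least $1-Ne^{-J}\ge0.99$. We never report a wrong pair.

The expected total time is
\[
 O\Bigl(\frac{MD}{N}\bigl(N^C+MDJB\,L^{d-\beta-\varepsilon}\bigr)\Bigr)
 \le\bigl(M^{3/2}+M^{2-\varepsilon\eta/d}\bigr)\log^{O(1)}M .
\]
Stopping after a constant multiple of this time gives a bounded-error algorithm
that contradicts the hypothesis.
\end{proof}

\section{Conclusions}\label{sec:concl}

Constant time per event in kinetic Monte Carlo does not need local
interactions. For Arrhenius rates it is enough that the effect of an event is
smooth and decays like $u^{-d}$, which is exactly what happens when a charge
hops. For slower decay, the cost first grows to $\log\log N$, and it becomes
polynomial below the exponent $d-1$.

Our results are asymptotic, and we have run no experiments. The tables of
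Theorem~\ref{thm:const} pay off only at unrealistic sizes. The Tree of Cells,
with two or three tiers, is the natural candidate for an implementation. We have
also not tried to optimize the powers of the logarithms, and the exact
complexity at $\alpha=d-1$ remains open.

Two assumptions deserve further study. We used translation invariance to apply
a batch of kicks by a Fourier transform, so particles off the lattice need
another idea. We used the exponential form of the rates twice, to rescale a
whole cell and to toss the exact coin. It would be interesting to obtain the
same bounds for rate laws such as those of Metropolis and Marcus.

\end{document}
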